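# Beyond generic data hiding: exceptional bipartite states are rigid, avoidable and rare

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $\mathbf C^d\otimes\mathbf C^d$, two random states lose a factor of order $\sqrt d$ in distinguishability under LOCC measurements, and a constant factor under PPT measurements. Werner states lose a factor of order $d$ in both cases. We study the pairs of states which hide data better than generic ones. When the LOCC loss is much larger than $\sqrt d$, the difference of the two states is close to a short combination of locally filtered flip operators. All such pairs can be avoided at once. On a random subspace of dimension at most $cd^2$, for a small constant $c$, with high probability PPT measurements discriminate *every* pair of states exactly as well as unrestricted measurements. For $d\le m\le d^2/2$, the smallest worst-case LOCC loss on an $m$-dimensional subspace is of order $\sqrt{m/d}$. For most unitaries $U$, no pair exceeds the generic loss by more than a constant factor both before and after $U$ is applied. Finally, the number of well-separated states with pairwise LOCC distance at most $\varepsilon$ jumps from $\exp(\Theta(d^3))$ to $\exp(\Theta(d^4))$ as $\varepsilon$ goes from $c/\sqrt d$ to $C/\sqrt d$.

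## 1. Introduction

What does it take to hide data better than a random pair of states? Aubrun and Lancien [1] proved that two independent uniform states on $\mathbf C^d\otimes\mathbf C^d$ are typically at distance of order $1$ for PPT measurements, and of order $1/\sqrt d$ for LOCC measurements. They observed that the Werner states of [3] are exceptional in two respects: they also hide from PPT measurements, and their LOCC distance is of order $1/d$.

The worst case has since been studied thoroughly. After work of Matthews, Wehner and Winter [2] and successive improvements [4, 5, 6], Li [7] showed that the largest possible loss is exactly $d$ for LOCC, separable and PPT measurements alike. These results give the size of the extreme loss, but do not describe the pairs whose loss lies between $\sqrt d$ and $d$. We ask what these pairs look like, whether they can be avoided, and how many there are.

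### 1.1. What do exceptional states look like?

The two peculiarities of Werner states turn out to be linked. A pair whose LOCC loss is much larger than $\sqrt d$ must also hide from PPT measurements. Moreover, its difference is close to the partial transpose of a low-rank operator (Theorem 1).

This is a short consequence of the bilinear Khintchine inequality of Haagerup and Pisier [8]. The noncommutative Grothendieck inequality and a linear Khintchine inequality were applied to data hiding in [5] and [6] respectively. The partial transpose only appears in the bilinear version.

### 1.2. Can they be avoided?

Our main result concerns the worst-case loss among all pairs of states supported on a subspace of dimension $m$. By [7], the product subspace $\mathbf C^d\otimes\mathbf C^{m/d}$ has loss $m/d$ for both LOCC and PPT measurements. We show that random subspaces do much better, and that for $d\le m\le d^2/2$ they are optimal up to constants (Theorems 2 and 3). In this range their LOCC loss is of order $\sqrt{m/d}$ and their PPT loss is bounded. For $m\le cd^2$ there is no PPT loss at all.

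One may also keep the whole space and use two tensor product structures. If they are related by a random unitary, then with high probability no pair is exceptional for both (Theorem 4).

These statements are modelled on Kashin's theorem [9] and on the low $M^*$-estimate (see [10]). The classical results do not apply, because they involve uniformly random subspaces or rotations of the space of *operators*, whereas we may only move the underlying Hilbert space. Propositions 2 and 3 are the substitutes, and they hold for any compact symmetric set of Hermitian matrices.

### 1.3. How many are there?

Corollary 1 of [1] provides $\exp(cd)$ states which are pairwise data hiding at the generic level $C/\sqrt d$. We show that the maximal number is $\exp(\Theta(d^4))$. At a level $\varepsilon$ between $C/d$ and $c/\sqrt d$, it is only $\exp(\Theta(\varepsilon^2d^4))$ (Theorem 5).

### 1.4. Notation

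Throughout, $d\ge2$. The letters $C,c,\dots$ stand for positive universal constants. We write $a\preceq b$ for $a\le Cb$, and $a\simeq b$ for $a\preceq b\preceq a$. "With high probability" means with probability at least $1-Ce^{-cd}$. Random subspaces and unitaries are Haar distributed.

We write $\mathcal H(E)$ for the Hermitian operators supported on a subspace $E$, with the Hilbert–Schmidt Euclidean structure, and $\|\cdot\|_p$ for the Schatten norms. Let $G$ be a standard Gaussian vector in $\mathcal H(\mathbf C^n)$, that is, a GUE matrix. Then $\mathbf E\|G\|_\infty\le2\sqrt n$ and $\mathbf E\|G\|_1\simeq n^{3/2}$. For a compact set $T\subset\mathcal H(\mathbf C^n)$ we put
$$w_G(T)=\mathbf E\sup_{\Delta\in T}\mathrm{Tr}(G\Delta),\qquad \mathrm{rad}(T)=\sup_{\Delta\in T}\|\Delta\|_2 .$$
The results we import are stated in the Appendix.

## 2. Exceptional data hiding: survey of our results

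### 2.1. General setting

For a class $\mathbf M$ of POVMs, set $\|\Delta\|_{\mathbf M}=\sup_{(M_i)\in\mathbf M}\sum_i|\mathrm{Tr}\,M_i\Delta|$. We consider the classes
$$\mathbf{LOCC}^\to\subset\mathbf{LOCC}\subset\mathbf{SEP}\subset\mathbf{PPT}$$
on $\mathbf C^d\otimes\mathbf C^d$, defined as in [1]. One-way communication goes from the first party $A$ to the second party $B$, and $\Gamma$ denotes transposition on $A$.

The norm dual to $\|\cdot\|_{\mathbf{PPT}}$ is $\max(\|X\|_\infty,\|X^\Gamma\|_\infty)$. Hence, with $Y,Z$ Hermitian,
$$\|\Delta\|_{\mathbf{PPT}}=\min\{\|Y^\Gamma\|_1+\|Z\|_1:\ \Delta=Y+Z\}.\tag{1}$$
Since $\Gamma$ is an orthogonal transformation, the unit ball $B_{\mathbf{PPT}}$ of this norm satisfies
$$w_G(B_{\mathbf{PPT}})\le4d,\qquad\mathrm{rad}(B_{\mathbf{PPT}})\le1.\tag{2}$$

We define the *data hiding ratio* of a subspace $E$ as
$$R_{\mathbf M}(E)=\sup\left\{\frac{\|\Delta\|_1}{\|\Delta\|_{\mathbf M}}:\ 0\ne\Delta\in\mathcal H(E)\right\}.$$
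This is the worst loss in bias over all pairs of states supported on $E$ and all prior probabilities. Restricting to equal priors changes it by a factor of at most $4$. Indeed, if $\|\Delta\|_{\mathbf M}\le\varepsilon\|\Delta\|_1$ with $\varepsilon<1$, then $|\mathrm{Tr}\,\Delta|\le\varepsilon\|\Delta\|_1$. The normalized positive and negative parts of $\Delta$ are therefore orthogonal states at $\mathbf M$-distance at most $4\varepsilon$.

### 2.2. Structure

Let $F$ be the flip operator on $\mathbf C^d\otimes\mathbf C^d$.

**Theorem 1.** *Let $\Delta\in\mathcal H(\mathbf C^d\otimes\mathbf C^d)$. Then $\|\Delta\|_{\mathbf{PPT}}\le C\sqrt d\,\|\Delta\|_{\mathbf{LOCC}^\to}$. Moreover, for each integer $1\le r\le d$ there are signs and $d\times d$ matrices $L_1,\dots,L_r$ such that*
$$\Big\|\Delta-\sum_{s=1}^r\pm(\mathrm{Id}\otimes L_s)F(\mathrm{Id}\otimes L_s)^\dagger\Big\|_1\le\frac{Cd}{\sqrt r}\,\|\Delta\|_{\mathbf{LOCC}^\to}.$$

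Thus the generic gap between PPT and LOCC found in [1] has the largest possible order. Also, an operator whose loss is of order $d$ is approximated, to any fixed relative accuracy and for large $d$, by a bounded number of filtered flips.

### 2.3. Subspaces with little data hiding

**Theorem 2.** *Let $E\subset\mathbf C^d\otimes\mathbf C^d$ be a random subspace of dimension $m$, where $1\le m<d^2$.*

*(i) If $m\le cd^2$, then with high probability $R_{\mathbf{PPT}}(E)=1$.*

*(ii) For every $m$, with high probability*
$$R_{\mathbf{PPT}}(E)\simeq\min\Big(d,\frac{d^2}{d^2-m}\Big).$$
*The lower bound holds for every subspace of dimension $m$.*

In case (i), any two orthogonal states supported on $E$ are perfectly distinguished by some PPT measurement. By (ii), the whole space splits as $E\oplus E^\perp$ with bounded PPT loss on both summands.

**Theorem 3.** *Every $m$-dimensional subspace $E\subset\mathbf C^d\otimes\mathbf C^d$ satisfies $R_{\mathbf{SEP}}(E)\ge c\sqrt{m/d}$. If $d\le m<d^2$ and $E$ is random, then with high probability*
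$$R_{\mathbf{LOCC}^\to}(E)\le C\,\frac{d^2}{d^2-m}\sqrt{\frac md}.$$

Consequently, for any $R\ge1$, the largest dimension of a subspace with LOCC ratio at most $R$ is of order $\min(dR^2,d^2)$. (For bounded $R$ or $d$, use $\mathbf C^d\otimes|1\rangle$.)

### 2.4. Two tensor product structures

As noted in Section 7.1 of [1], the class $\mathbf{PPT}$ does not approximate the class of all POVMs within a constant factor. Adding one rotated copy of it is enough.

**Theorem 4.** *Let $U$ be a random unitary on $\mathbf C^d\otimes\mathbf C^d$. With high probability, every Hermitian $\Delta$ satisfies*
$$\max\big(\|\Delta\|_{\mathbf{PPT}},\|U\Delta U^\dagger\|_{\mathbf{PPT}}\big)\ge c\|\Delta\|_1,$$
$$\max\big(\|\Delta\|_{\mathbf{LOCC}^\to},\|U\Delta U^\dagger\|_{\mathbf{LOCC}^\to}\big)\ge\frac c{\sqrt d}\|\Delta\|_1 .$$
*Conversely, for any family of at most $\exp(d^3)$ unitaries $U_j$, some Hermitian $\Delta\neq0$ satisfies $\max_j\|U_j\Delta U_j^\dagger\|_{\mathbf{SEP}}\le C\|\Delta\|_1/\sqrt d$.*

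### 2.5. Pairwise data hiding families

Let $N_{\mathbf M}(\varepsilon)$ be the largest size of a family of states on $\mathbf C^d\otimes\mathbf C^d$ whose distinct members satisfy $\|\rho-\sigma\|_1\ge1$ and $\|\rho-\sigma\|_{\mathbf M}\le\varepsilon$.

**Theorem 5.** *For $C/d\le\varepsilon\le1$ we have $\log N_{\mathbf{PPT}}(\varepsilon)\simeq\varepsilon^2d^4$. For $\mathbf M\in\{\mathbf{LOCC}^\to,\mathbf{LOCC},\mathbf{SEP}\}$,*
$$\log N_{\mathbf M}(\varepsilon)\simeq\begin{cases}\varepsilon^2d^4&\text{if }C/d\le\varepsilon\le c/\sqrt d,\\ d^4&\text{if }C/\sqrt d\le\varepsilon\le1.\end{cases}$$

## 3. Exceptional states are built from flips

For $X\in\mathcal H(\mathbf C^d\otimes\mathbf C^d)$, set
$$|||X|||=\max\big(\|X\|_\infty,\ \|X^\Gamma\|_\infty,\ \|\mathrm{Tr}_AX^2\|_\infty^{1/2}\big).$$

**Proposition 1.** *For Hermitian $X$ and $\Delta$, we have $\mathrm{Tr}(X\Delta)\preceq|||X|||\cdot\|\Delta\|_{\mathbf{LOCC}^\to}$.*

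*Proof.* Write $\Delta=\sum|i\rangle\langle j|\otimes\Delta_{ij}$, and similarly for $X$. For $u,v\in\mathbf C^d$ put $\Delta(u,v)=\sum\bar u_iv_j\Delta_{ij}$. Let $\theta,\theta'\in\mathbf C^d$ have independent coordinates, uniform on the unit circle.

We apply Theorem A.1 with $a_{ij}=X_{ji}$. The block matrices $(a_{ij})$ and $(a_{ij}^\dagger)$ are $X^\Gamma$ and $X$, and both sums of squares equal $\mathrm{Tr}_AX^2$. Therefore
$$\mathrm{Tr}(X\Delta)\preceq|||X|||\cdot\mathbf E\|\Delta(\theta,\theta')\|_1.$$
By polarization,
$$\Delta(\theta,\theta')=\frac14\sum_{\omega^4=1}\bar\omega\,\Delta(\theta+\omega\theta',\theta+\omega\theta').$$
With $x=(\theta+\theta')/\sqrt2$, this gives $\mathbf E\|\Delta(\theta,\theta')\|_1\le2\,\mathbf E\|\Delta(x,x)\|_1$.

Now $\mathbf E|x\rangle\langle x|=\mathrm{Id}$. By Carathéodory's theorem, we can give $x$ a finitely supported law while keeping this identity and the value of $\mathbf E\|\Delta(x,x)\|_1$. Let $A$ perform the resulting POVM and announce $x$, and let $B$ measure in an eigenbasis of $\Delta(x,x)$. This protocol shows that $\mathbf E\|\Delta(x,x)\|_1\le\|\Delta\|_{\mathbf{LOCC}^\to}$. ∎

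*Proof of Theorem 1.* Since $\mathrm{Tr}_AX^2\le d\|X\|_\infty^2\,\mathrm{Id}$, we have $|||X|||\le\max(\|X^\Gamma\|_\infty,\sqrt d\,\|X\|_\infty)$. By duality, Proposition 1 yields Hermitian $Y,Z$ with
$$\Delta=Y+Z,\qquad\|Y^\Gamma\|_1+d^{-1/2}\|Z\|_1\preceq\|\Delta\|_{\mathbf{LOCC}^\to}.\tag{3}$$
Together with (1), this proves the first claim.

Let $W$ be the part of $Y^\Gamma$ carried by its $r$ eigenvalues of largest modulus. Then
$$\|Y-W^\Gamma\|_1\le d\,\|Y^\Gamma-W\|_2\le\frac d{\sqrt r}\|Y^\Gamma\|_1 .$$
As $\sqrt d\le d/\sqrt r$, we get $\|\Delta-W^\Gamma\|_1\preceq(d/\sqrt r)\|\Delta\|_{\mathbf{LOCC}^\to}$. Finally, every vector can be written as $v=(\mathrm{Id}\otimes L)\sum_i|ii\rangle$, and then $|v\rangle\langle v|^\Gamma=(\mathrm{Id}\otimes L)F(\mathrm{Id}\otimes L)^\dagger$. ∎

## 4. Data hiding within a subspace

### 4.1. A low $M^*$-estimate for the trace norm

A random subspace carries its proportional share of the absolute value $|\Delta|$, uniformly over any set of small width.

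**Proposition 2.** *Let $T\subset\mathcal H(\mathbf C^n)$ be compact and symmetric, and let $P$ be a random projection of rank $m$, where $1\le m<n$. For each $t>0$, with probability at least $1-2e^{-cnt^2}$,*
$$\sup_{\Delta\in T}\Big(\mathrm{Tr}(P|\Delta|)-\frac mn\|\Delta\|_1\Big)\le\frac{C\,w_G(T)}{\sqrt n}+t\,\mathrm{rad}(T).$$
*In particular, the right-hand side bounds $(1-m/n)\|\Delta\|_1$ for every $\Delta\in T$ supported on the range of $P$.*

The proof rests on a comparison between $P$ and a Gaussian matrix, in the spirit of the majorization argument in Section 5 of [1].

**Lemma 1.** *With $P$ as above, every compact $S\subset\mathcal H(\mathbf C^n)$ satisfies*
$$\mathbf E\sup_{M\in S}\mathrm{Tr}\,M\Big(P-\frac mn\mathrm{Id}\Big)\preceq\frac{w_G(S)}{\sqrt n}.$$

*Proof.* Realize $P$ as the spectral projection of $G$ for its $m$ largest eigenvalues. The eigenbasis of $G$ is Haar distributed and independent of the eigenvalues, and $\mathbf E\,\mathrm{Tr}\,G=0$. Hence $\mathbf E[G\mid P]=\kappa\,(P-\frac mn\mathrm{Id})$ for some number $\kappa$.

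Pairing with $P$ gives $\kappa\,m(n-m)/n=s_m$, where $s_m$ is the expected sum of the $m$ largest eigenvalues. The sequence $(s_m)$ is concave, with $s_0=s_n=0$, and $s_{\lfloor n/2\rfloor}\simeq n^{3/2}$ by the semicircle law. So $s_m\succeq\min(m,n-m)\sqrt n$, and $\kappa\succeq\sqrt n$. The lemma follows from Jensen's inequality. ∎

*Proof of Proposition 2.* Hermitian matrices satisfy $\mathrm{Tr}(\Delta\Delta')\le\mathrm{Tr}(|\Delta||\Delta'|)$, so $\Delta\mapsto|\Delta|$ is a contraction for $\|\cdot\|_2$. By Theorem A.3(i), the set $S=\{|\Delta|:\Delta\in T\}$ has $w_G(S)\le w_G(T)$. Lemma 1 then bounds the expectation of the supremum by $Cw_G(T)/\sqrt n$.

Write $P=UP_0U^\dagger$. The supremum is a $2\,\mathrm{rad}(T)$-Lipschitz function of $U$, so Theorem A.2 concludes. ∎

### 4.2. Gaussian matrices supported on a subspace

The first estimate says that data hiding is generic inside *every* subspace of dimension much larger than $d$. We use moments on the symmetric subspace, a method for controlling product vectors described in [12].

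**Lemma 2.** *Let $E\subset\mathbf C^d\otimes\mathbf C^d$ be any subspace of dimension $m$, and let $G$ be standard Gaussian in $\mathcal H(E)$. Then $\mathbf E\|G\|_{\mathbf{SEP}}\le16\,m\sqrt{2d}$.*

*Proof.* Let $P$ be the projection onto $E$. Let $K$ be the supremum of $|\langle v|G|v\rangle|/\|Pv\|_2^2$ over product vectors $v$ with $Pv\ne0$. A separable POVM can be refined into elements $|v_j\rangle\langle v_j|$ with each $v_j$ a product vector, and then $\sum_j\|Pv_j\|_2^2=m$. Hence $\|G\|_{\mathbf{SEP}}\le mK$.

Let $V\subset E^{\otimes d}$ be the span of the vectors $(Pv)^{\otimes d}$, for $v$ a product vector. It is a linear image of $\mathrm{Sym}^d(\mathbf C^d)\otimes\mathrm{Sym}^d(\mathbf C^d)$, so $\dim V\le\binom{2d-1}{d}^2\le16^d$. The compression of $G^{\otimes d}$ to $V$ has operator norm at least $K^d$. For an orthonormal basis $(e_a)$ of $V$, we thus have
$$\mathbf EK^{2d}\le\sum_{a,b}\mathbf E|\langle e_a|G^{\otimes d}|e_b\rangle|^2=\sum_{a,b}\langle e_a\otimes e_b|\,\mathbf EG^{\otimes2d}\,|e_b\otimes e_a\rangle .$$
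The operator $\mathbf E\,G\otimes G$ is the flip on $E\otimes E$. By Wick's formula, $\mathbf EG^{\otimes2d}$ is therefore a sum of $(2d-1)!!\le(2d)^d$ unitaries. Hence $\mathbf EK^{2d}\le16^{2d}(2d)^d$, and $\mathbf EK\le16\sqrt{2d}$. ∎

The second estimate concerns random subspaces. Its first part is a Gaussian counterpart of Montanaro's bound on partially transposed random projections [11].

**Lemma 3.** *Let $E'\subset\mathbf C^d\otimes\mathbf C^d$ be a random subspace of dimension $n\ge d$. With high probability, $E'$ is such that a standard Gaussian $G\in\mathcal H(E')$ satisfies*
$$\mathbf E\|G^\Gamma\|_\infty\preceq\frac nd+(\log d)^{3/2},\qquad\mathbf E\,|||G|||\preceq\frac n{\sqrt d}.$$

*Proof.* Let $P'=UP_0U^\dagger$ be the projection onto $E'$. For a unit vector $x\in\mathbf C^d$, the quantity
$$\langle x|\mathrm{Tr}_BP'|x\rangle^{1/2}=\|(\langle x|\otimes\mathrm{Id})UP_0\|_2$$
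is $1$-Lipschitz in $U$ and has second moment $n/d$. By Theorem A.2, for a large constant $C_0$ it exceeds $C_0\sqrt{n/d}$ with probability at most $2e^{-cC_0^2nd}$. Take a union bound over a $1/4$-net of the sphere with at most $9^{2d}$ points, and argue likewise for the other party. With high probability,
$$\|\mathrm{Tr}_AP'\|_\infty\preceq n/d,\qquad\|\mathrm{Tr}_BP'\|_\infty\preceq n/d .$$

Fix such an $E'$. The entries of $G$ satisfy $\mathbf E\,G_{xy}G_{zw}=P'_{xw}P'_{zy}$, whence
$$\mathbf E\,[(G^\Gamma)^2]_{ij,kl}=\sum_{a,b}\mathbf E\,G_{aj,ib}\,G_{kb,al}=(\mathrm{Tr}_BP')_{ki}\,(\mathrm{Tr}_AP')_{jl}.$$
So $\mathbf E(G^\Gamma)^2=(\mathrm{Tr}_BP')^T\otimes\mathrm{Tr}_AP'$. The covariance matrix of the entries of $G$ has norm $1$, and $\Gamma$ only permutes the entries. Theorem A.4, with $\sigma\preceq n/d$ and $v=1$, gives the first estimate.

Next, $\mathrm{Tr}_AG^2\le\|G\|_\infty^2\,\mathrm{Tr}_AP'$, so $\mathbf E\|\mathrm{Tr}_AG^2\|_\infty^{1/2}\preceq n/\sqrt d$. Since $n\ge d$, the quantities $\sqrt n$, $n/d$ and $(\log d)^{3/2}$ are also $\preceq n/\sqrt d$. ∎

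### 4.3. Proof of Theorem 3

For any $E$, and $G$ standard Gaussian in $\mathcal H(E)$, Lemma 2 gives
$$R_{\mathbf{SEP}}(E)\ge\frac{\mathbf E\|G\|_1}{\mathbf E\|G\|_{\mathbf{SEP}}}\succeq\sqrt{\frac md}.$$

For the upper bound, put $n=\min(2m,d^2)$. We sample $E$ in two stages: first a random subspace $E'$ of dimension $n$, and then a random $m$-dimensional subspace of $E'$. Assume that $E'$ satisfies the conclusion of Lemma 3, and let
$$T=\{\Delta\in\mathcal H(E'):\|\Delta\|_{\mathbf{LOCC}^\to}\le1\}.$$
Proposition 1 gives $w_G(T)\preceq n/\sqrt d$. Since $|||X|||\le\|X\|_2$, it also gives $\mathrm{rad}(T)\preceq1$. By Proposition 2, applied inside $E'$ with $t=1$, with high probability
$$\Big(1-\frac mn\Big)R_{\mathbf{LOCC}^\to}(E)\preceq\sqrt{\frac nd}.$$
It remains to note that $n\le2m$ and $1-m/n\ge\frac12(1-m/d^2)$. ∎

### 4.4. Proof of Theorem 2

Let $P$ be the projection onto $E$, and let $Q=\mathrm{Id}-P$.

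**Part (ii).** By (2) and Proposition 2 with $t=1$, with high probability $R_{\mathbf{PPT}}(E)\preceq d^2/(d^2-m)$. The bound $R_{\mathbf{PPT}}(E)\le d$ follows from (2) and $\|\cdot\|_1\le d\|\cdot\|_2$.

Conversely, let $E$ be any subspace, of codimension $k=d^2-m$. The operator $F-PFP=QF+PFQ$ has trace norm at most $2k$. Since $\|F\|_1=d^2$ and $\|F^\Gamma\|_1=d$, testing on $PFP$ gives
$$R_{\mathbf{PPT}}(E)\ge\frac{d^2-2k}{d+2k}.$$
This proves the lower bound for $k\le d^2/4$. For larger $k$, the trivial bound $R_{\mathbf{PPT}}(E)\ge1$ suffices.

**Part (i).** We claim that, with high probability, every Hermitian $Y$ satisfies
$$\|PYP\|_1\le\|QYQ\|_1+\|Y^\Gamma\|_1.\tag{4}$$
Let us first deduce (i). Suppose $\Delta=Y+Z\in\mathcal H(E)$. Pinching and (4) give
$$\|Z\|_1\ge\|PZP\|_1+\|QZQ\|_1=\|\Delta-PYP\|_1+\|QYQ\|_1\ge\|\Delta\|_1-\|Y^\Gamma\|_1 .$$
By (1), $\|\Delta\|_{\mathbf{PPT}}=\|\Delta\|_1$.

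We now prove (4). Let $\alpha\le1/16$ be a constant to be chosen. The constants $C_1,C_2$ below do not depend on it. Since (4) passes to subspaces of $E$, we may assume that $m=\lfloor\alpha d^2\rfloor$. We may also assume that $d$ is large in terms of $\alpha$. By homogeneity, it suffices to show that $\|PYP\|_1\le\|QYQ\|_1+1$ for all $Y$ in
$$T=\{Y:\|Y^\Gamma\|_1\le1\}.$$

*Step 1: the block $QYQ$ controls $Y$.* We have $w_G(T)\le2d$ and $\mathrm{rad}(T)=1$. By Proposition 2, with high probability $\mathrm{Tr}(P|Y|)\le\alpha\|Y\|_1+C_1$ for all $Y\in T$. The Cauchy–Schwarz inequality gives $\|PY\|_1^2\le\mathrm{Tr}(P|Y|)\,\|Y\|_1$. Therefore
$$\|Y\|_1\le\|QYQ\|_1+2\|PY\|_1\le\|QYQ\|_1+\tfrac14\|Y\|_1+4\,\mathrm{Tr}(P|Y|),$$
and so
$$\|Y\|_1\le2\|QYQ\|_1+8C_1.\tag{5}$$

*Step 2: the block $PYP$ is small.* Sample $E$ inside a random subspace $E'$ of dimension $n=\lfloor\sqrt\alpha\,d^2\rfloor$, with projection $P'$. For large $d$ we have $m/n\le2\sqrt\alpha$ and $n/d\ge(\log d)^{3/2}\ge1$.

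The set $T'=P'TP'\subset\mathcal H(E')$ has radius at most $1$. By Lemma 3, with high probability $w_G(T')=\mathbf E\|G^\Gamma\|_\infty\preceq n/d$, where $G$ is standard Gaussian in $\mathcal H(E')$. Thus $w_G(T')/\sqrt n\preceq\alpha^{1/4}$. Apply Proposition 2 inside $E'$ with $t=\alpha^{1/4}$. With high probability, all $Y\in T$ satisfy
$$\|PYP\|_1\le\mathrm{Tr}\big(P\,|P'YP'|\big)\le2\sqrt\alpha\,\|Y\|_1+C_2\alpha^{1/4}.\tag{6}$$

Combining (5) and (6), we obtain
$$\|PYP\|_1\le4\sqrt\alpha\,\|QYQ\|_1+16C_1\sqrt\alpha+C_2\alpha^{1/4}.$$
For a small enough universal $\alpha$, this is at most $\|QYQ\|_1+1$. ∎

## 5. Data hiding in two tensor product structures

**Proposition 3.** *Let $T\subset\mathcal H(\mathbf C^n)$ be compact and symmetric, and let $U$ be a random unitary. With probability at least $1-Ce^{-cn}$, every $\Delta\in T$ such that $U\Delta U^\dagger\in T$ satisfies*
$$\|\Delta\|_1\le|\mathrm{Tr}\,\Delta|+\frac{C\,w_G(T)}{\sqrt n}.$$

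*Proof of Theorem 4.* Apply Proposition 3 to $T=B_{\mathbf{PPT}}$, using (2) and $|\mathrm{Tr}\,\Delta|\le\|\Delta\|_{\mathbf{PPT}}$. This gives the first inequality. The second then follows from Theorem 1.

For the converse, let $G$ be standard Gaussian on the whole space. Each function $G\mapsto\|U_jGU_j^\dagger\|_{\mathbf{SEP}}$ is $d$-Lipschitz, and has mean $\preceq d^{5/2}$ by Lemma 2. By Gaussian concentration, the maximum of $\exp(d^3)$ such functions still has mean $\preceq d^{5/2}$. On the other hand, $\mathbf E\|G\|_1\simeq d^3$. ∎

To prove Proposition 3, we bound the spread of the spectrum at every scale. For $M\in\mathcal H(\mathbf C^n)$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and $1\le r\le n/2$, put $\delta_r(M)=\lambda_r-\lambda_{n+1-r}$. This is non-increasing in $r$. If $\mu$ is a median of the eigenvalues, then $\sum_r\delta_r(M)=\|M-\mu\,\mathrm{Id}\|_1$. Since $n|\mu|\le|\mathrm{Tr}\,M|+\|M-\mu\,\mathrm{Id}\|_1$, we get
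$$\|M\|_1\le|\mathrm{Tr}\,M|+2\sum_{r\le n/2}\delta_r(M).\tag{7}$$

**Lemma 4.** *For fixed Hermitian $M,M'$ and $1\le r\le n/2$,*
$$\mathbf P\Big(\|UMU^\dagger-M'\|_2<\tfrac18\sqrt r\,\delta_r(M)\Big)\le2e^{-c_1rn}.$$

*Proof.* Changing the signs of $M$ and $M'$ if needed, assume that $\lambda_r-\mu\ge\delta_r(M)/2$. Let $\Pi_1$ project onto eigenvectors of $M$ for $\lambda_1,\dots,\lambda_r$. Let $\Pi_2$ be the spectral projection of $M$ for $(-\infty,\mu]$, whose rank is at least $n/2$. Computing in an eigenbasis,
$$\|UMU^\dagger-M\|_2=\|UM-MU\|_2\ge\tfrac12\delta_r(M)\,\|\Pi_1U\Pi_2\|_2 .$$
The last norm is $1$-Lipschitz in $U$ and has second moment at least $r/2$. By Theorem A.2,
$$\mathbf P\Big(\|UMU^\dagger-M\|_2<\tfrac14\sqrt r\,\delta_r(M)\Big)\le2e^{-crn}.\tag{8}$$
If two independent unitaries $U,V$ both realize the event in the lemma, then $V^\dagger U$ realizes the event in (8). The square of the probability in the lemma is thus at most $2e^{-crn}$. ∎

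*Proof of Proposition 3.* We may assume that $n$ is large. Take the sets $T_j$ of Theorem A.3(iii), and let $j_0$ be the largest integer with $2^{j_0}\le c_1n/4$. Below, $r=2^l$ ranges over the powers of two with $2r-1\le n/2$. Set $\mathcal N_r=T_{j_0+l}$ and $e_r(\Delta)=\mathrm{dist}(\Delta,\mathcal N_r)$. Then
$$(\mathrm{card}\,\mathcal N_r)^2\le e^{c_1rn/2},\qquad\sup_{\Delta\in T}\sum_r\sqrt r\,e_r(\Delta)\preceq\frac{w_G(T)}{\sqrt n}.$$
By Lemma 4 and a union bound, with probability at least $1-Ce^{-cn}$,
$$\sqrt r\,\delta_r(M)\le8\|UMU^\dagger-M'\|_2\qquad\text{for all }r\text{ and all }M,M'\in\mathcal N_r.$$

Suppose that $\Delta$ and $\Delta'=U\Delta U^\dagger$ both lie in $T$. Let $M,M'$ be their nearest points in $\mathcal N_r$, so that $\|UMU^\dagger-M'\|_2\le e_r(\Delta)+e_r(\Delta')$. Weyl's inequality gives
$$\lambda_{2r-1}(\Delta)\le\lambda_r(M)+\lambda_r(\Delta-M)\le\lambda_r(M)+e_r(\Delta)/\sqrt r,$$
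and similarly at the bottom of the spectrum. Hence
$$\delta_{2r-1}(\Delta)\le\delta_r(M)+\frac{2e_r(\Delta)}{\sqrt r}\le\frac{10}{\sqrt r}\big(e_r(\Delta)+e_r(\Delta')\big).$$
Grouping the indices in blocks $2r-1\le i<4r-1$, we obtain
$$\sum_{i\le n/2}\delta_i(\Delta)\le\sum_r2r\,\delta_{2r-1}(\Delta)\preceq\frac{w_G(T)}{\sqrt n}.$$
We conclude with (7). ∎

## 6. Counting data hiding states

We now prove Theorem 5. Since $N_{\mathbf{PPT}}\le N_{\mathbf{SEP}}\le N_{\mathbf{LOCC}}\le N_{\mathbf{LOCC}^\to}$, it is enough to establish the three estimates below. Choosing $C$ large in the statement ensures that $d$ is large.

### 6.1. Upper bounds

A $1$-separated subset of the trace-norm unit ball has at most $3^{d^4}$ points, by comparison of volumes. It remains to treat $\mathbf{PPT}$ with $\varepsilon\le1/4$, and $\mathbf{LOCC}^\to$ with $\varepsilon\le c/\sqrt d$.

Let $\rho_1,\dots,\rho_N$ be an admissible family. By (1) in the first case and (3) in the second, we can write
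$$\rho_i-\rho_1=Y_i+Z_i,\qquad\|Y_i^\Gamma\|_1\preceq\varepsilon,\qquad\|Z_i\|_1\le\tfrac14.$$
For $i\ne j$, it follows that
$$\|Y_i^\Gamma-Y_j^\Gamma\|_2\ge\frac1d\|Y_i-Y_j\|_1\ge\frac1{2d}.$$
The points $Y_i^\Gamma$ lie in a trace-norm ball of Gaussian width $\preceq\varepsilon d$. Theorem A.3(ii) gives $\log N\preceq\varepsilon^2d^4$.

### 6.2. Proof that $\log N_{\mathbf{PPT}}(\varepsilon)\succeq\varepsilon^2d^4$

The states we use have the form of private states [13]. Let $k=\lfloor\varepsilon d/8\rfloor\ge1$. Let $q$ be the largest multiple of $k$ not exceeding $d/2$, so that $q\ge d/4$. We give $A$ the space $\mathbf C^2\otimes\mathbf C^q$, and $B$ the space $\mathbf C^q=\mathbf C^k\otimes\mathbf C^{q/k}$.

Let $F_q$ be the flip on $\mathbf C^q\otimes\mathbf C^q$. For a unitary $U$ on $\mathbf C^q\otimes\mathbf C^k$, set
$$V_U=(U\otimes\mathrm{Id}_{q/k})F_q,\qquad\rho_U=\frac1{2q^2}\begin{pmatrix}\mathrm{Id}&V_U\\V_U^\dagger&\mathrm{Id}\end{pmatrix}.$$
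Since $V_U$ is unitary, $\rho_U$ is a state.

The operator $V_U$ is a sum of $k^2$ terms of the form $(L\otimes L')F_q$. The partial transpose of such a term is $(\mathrm{Id}\otimes L')F_q^\Gamma(L^T\otimes\mathrm{Id})$, which has rank at most one. Hence $\|V_U^\Gamma\|_1\le k\|V_U\|_2=kq$, and
$$\|\rho_U-\rho_{U'}\|_{\mathbf{PPT}}\le\|(\rho_U-\rho_{U'})^\Gamma\|_1\le\frac{2k}q\le\varepsilon .$$

With $n=qk\succeq\varepsilon d^2$, we also have $\|\rho_U-\rho_{U'}\|_1=\|U-U'\|_1/n$. For fixed $U'$, this function of $U$ is $n^{-1/2}$-Lipschitz. Its Haar average is $\frac1{2\pi}\int_0^{2\pi}|1-e^{it}|\,dt=4/\pi>1$. By Theorem A.2, it is less than $1$ with probability at most $2e^{-cn^2}$. A maximal $1$-separated family of states $\rho_U$ therefore has at least $\frac12e^{cn^2}$ elements.

### 6.3. Proof that $\log N_{\mathbf{SEP}}(C/\sqrt d)\succeq d^4$

Let $P$ be a random projection of rank $m=\lfloor d^2/4\rfloor$. Apply Lemma 1 to the dual unit ball of $\|\cdot\|_{\mathbf{SEP}}$, and Lemma 2 to the whole space. This gives
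$$\mathbf E\,\|P/m-\mathrm{Id}/d^2\|_{\mathbf{SEP}}\preceq1/\sqrt d .$$
By Markov's inequality, the states $P/m$ in some set $\Omega$ of measure at least $1/2$ are pairwise within $\mathbf{SEP}$-distance $C/\sqrt d$.

For a fixed projection $P_0$ of rank $m$,
$$\|P/m-P_0/m\|_1\ge2\big(1-\mathrm{Tr}(PP_0)/m\big).$$
The function $\mathrm{Tr}(PP_0)/m$ has mean at most $1/4$, and is $2/\sqrt m$-Lipschitz on the unitary group. By Theorem A.2, the distance above is less than $1$ with probability at most $2e^{-cd^4}$. A maximal $1$-separated subset of $\Omega$ therefore has at least $\frac14e^{cd^4}$ elements. ∎

## 7. Miscellaneous remarks and questions

### 7.1. More than two parties

Consider the POVMs on $(\mathbf C^d)^{\otimes k}$ which are PPT across every cut, and put $n=d^k$. The unit ball of their norm is the convex hull of the $2^k$ partial transposes of the trace-norm ball. It has radius $1$, and by Gaussian concentration its width is at most $2\sqrt n+C\sqrt k\preceq\sqrt n$.

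Propositions 2 and 3 therefore apply. With probability at least $1-Ce^{-cn}$, the loss is bounded on a random subspace of dimension $\lfloor n/2\rfloor$, and the first inequality of Theorem 4 holds. The constants depend on neither $d$ nor $k$.

### 7.2. Subspaces with no loss for separable measurements

In contrast with Theorem 2(i), the condition $R_{\mathbf{SEP}}(E)=1$ forces $\dim E\le2d-1$. To see this, let $\psi\in E$ be a unit vector and take $\Delta=2|\psi\rangle\langle\psi|-P$. By compactness, there is a separable positive operator $M$ with $PMP=|\psi\rangle\langle\psi|$. So $\psi$ is the projection of a product vector. The cone of product vectors, of dimension $2d-1$, thus projects onto $E$.

### 7.3. What is the LOCC ratio in small codimension?

Theorem 3 is sharp up to constants only when the codimension $k$ is proportional to $d^2$. For $d\le k\le d^2/2$, our results place the smallest LOCC ratio between the orders $\max(\sqrt d,d^2/k)$ and $\min(d,d^{5/2}/k)$. We do not know its exact order, nor whether random subspaces remain optimal there.

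### 7.4. Is the jump located at a single constant?

Theorem 5 says nothing about the window $c/\sqrt d<\varepsilon<C/\sqrt d$. Is there a critical value of $\varepsilon\sqrt d$, and does it depend on the class of measurements?

## Appendix A. Tools from probability and operator spaces

**Theorem A.1** (Haagerup–Pisier [8], Theorem 3.6 and Proposition 2.1, with $k=2$). *Let $(a_{ij})$ and $(\xi_{ij})$ be finite square arrays of square matrices of the same size. Let $\theta_i,\theta'_j$ be independent and uniform on the unit circle. Suppose that the block matrices $(a_{ij})$ and $(a_{ij}^\dagger)$, and the sums $\sum a_{ij}^\dagger a_{ij}$ and $\sum a_{ij}a_{ij}^\dagger$, all have operator norm at most $1$. Then*
$$\Big|\sum_{i,j}\mathrm{Tr}(a_{ij}\xi_{ij})\Big|\le C\,\mathbf E\Big\|\sum_{i,j}\theta_i\theta'_j\xi_{ij}\Big\|_1 .$$

**Theorem A.2** (Appendix of [14]). *If $f:\mathcal U(n)\to\mathbf R$ is $L$-Lipschitz for $\|\cdot\|_2$, then $\mathbf P(|f-\mathbf Ef|>t)\le2e^{-cnt^2/L^2}$.*

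This implies $\mathrm{Var}f\preceq L^2/n$. So for $f\ge0$ one may replace $\mathbf Ef$ by $(\mathbf Ef^2)^{1/2}$, after changing $c$.

**Theorem A.3** ([15, 16]). *Let $T$ be a compact subset of a Euclidean space.*

*(i) (Sudakov–Fernique) If $\varphi$ is $1$-Lipschitz, then $w_G(\varphi(T))\le w_G(T)$.*

*(ii) (Sudakov) If $T$ contains $N$ points at mutual distance at least $\delta$, then $\delta\sqrt{\log N}\preceq w_G(T)$.*

*(iii) (Talagrand) There are sets $T_j\subset T$, with $\mathrm{card}\,T_j\le2^{2^j}$, such that*
$$\sup_{x\in T}\sum_{j\ge0}2^{j/2}\,\mathrm{dist}(x,T_j)\preceq w_G(T).$$

**Theorem A.4** (Bandeira–Boedihardjo–van Handel [17], Theorem 1.2, with the bound $\|X_{\rm free}\|\le2\sigma$). *Let $X$ be a centred Hermitian $n\times n$ matrix with jointly Gaussian entries. Let $\sigma^2=\|\mathbf EX^2\|_\infty$, and let $v^2$ be the operator norm of the covariance matrix of the entries. Then*
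$$\mathbf E\|X\|_\infty\le2\sigma+C(\sigma v)^{1/2}(\log n)^{3/4}.$$
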